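\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\non}{{\sim}}
\newcommand{\State}{\mathit{State}}
\newcommand{\Req}{\mathit{Req}}
\newcommand{\Ans}{\mathit{Ans}}
\newcommand{\Cnt}{\mathit{Cnt}}
\newcommand{\addr}{\mathit{addr}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\pos}{\mathit{pos}}

\title{\bf Defeasible Logic with $k$ Variables has \\
Deterministic Complexity $N^{k+1}$, \\ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function-free defeasible theory of size $N$, with at most $k$ variables in
each rule, can be evaluated in time $O(N^{k+1})$ by instantiating its rules.
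We show that, for each fixed $k \geq 1$, every deterministic algorithm on a
random access machine with logarithmic word length needs time
$\Omega(N^{k+1}/\log^{3k+4} N)$ to answer a single query.
The proof uses no complexity hypothesis, and applies already to Datalog.
For the same class of algorithms it gives unconditional, nearly quadratic lower
bounds for simulation between transition systems, for guarded monadic Datalog,
and for the intersection of two top-down deterministic tree automata.
\end{abstract}

\section{Introduction} \label{intro}

Defeasible logic \cite{Nute94,ABGM01} has been proposed for reasoning with
large sets of rules because its inference problem is cheap.
Maher \cite{Maher01} proved that the conclusions of a propositional theory can
be found in linear time.
Rules are normally written with variables, however, and his algorithm applies
only after each rule has been replaced by its variable-free instances.
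This step, called grounding, can square the size of a theory even when no rule
has more than one variable.
It is natural to ask whether a better algorithm could avoid that cost.

Existing lower bounds do not answer the question.
With no limit on the number of variables, inference is EXPTIME-complete, as it
is for Datalog (see \cite{MTAWC20}), but this does not determine the cost of a
given number of variables.
Tight bounds for some Datalog programs are known under hypotheses of
fine-grained complexity, or for restricted methods of evaluation
\cite{ZDKRT24}.
There is also a line of unconditional results, based on alternation \cite{CKS}
and the time hierarchy theorem \cite{HS65,CR73}.
It gives bounds of the form $N^{\Omega(k)}$ for games with $k$ pebbles
\cite{AIK84}, for $k$-consistency \cite{Berkholz13}, and for intersections of
$k$ tree automata \cite{SW15}.
These arguments lose a constant factor in the exponent; in \cite{Berkholz13},
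for example, the exponent is $(k-3)/12$.
They also simulate Turing machines, whereas algorithms like Maher's use random
access.
Transferring a bound from the first model to the second takes roughly its
square root, which leaves nothing of a quadratic bound.

In this paper we determine the exponent exactly.
For each fixed $k \geq 1$, inference from function-free theories with at most
$k$ variables per rule takes time $O(N^{k+1})$, and every deterministic
algorithm on a word RAM needs time $\Omega(N^{k+1}/\log^{3k+4}N)$.
Maher's theorem is the upper bound for $k=0$.
Thus grounding followed by linear-time inference is optimal in the worst case,
up to logarithmic factors, among deterministic algorithms.

The case of one variable has consequences outside non-monotonic reasoning.
Several familiar problems are solved in quadratic time by computing a least
fixed point on the product of two structures.
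We prove that three of them need time $N^2/(\log N)^{O(1)}$ on a deterministic
word RAM.
One is simulation between finite transition systems, for which a nearly
quadratic lower bound was known under the Strong Exponential Time Hypothesis
\cite{GM24}.

Our starting point is the discovery of Heath, Kolesnikov and Ostrovsky
\cite{HKO23}, extended by Heath \cite{Heath23}, that circuits with cycles can
simulate a random access machine with polylogarithmic overhead.
We take from that work both the use of memory cells that are read only once and
the use of a routing network that serves requests as they arrive.
Our overhead is no better than theirs.
A circuit that has to be written out, however, is as large as the computation
it simulates, and by itself gives no lower bound.
What we add is that the whole simulation can be described by polylogarithmically
many rules, each of which inspects or changes at most one bit of a position.
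The position can then be divided among the arguments of a predicate, and the
resulting theory is much smaller than its grounding.

The next section defines the logic and the machine model.
Section~\ref{cube} introduces a small rule language on the Boolean cube, shows
that it simulates random access machines, and concludes by diagonalization that
its queries cannot be answered much faster than by visiting the whole cube.
Section~\ref{complexity} proves the upper bound and transfers the lower bound to
defeasible logic and the other problems.

\section{Defeasible Logic with Variables} \label{dl}

\subsection{An Informal Presentation}

A defeasible theory has facts and three kinds of rules.
A strict rule ($\rightarrow$) admits no exception.
A defeasible rule ($\Rightarrow$) gives way to sufficiently strong evidence for
the opposite conclusion.
A defeater ($\leadsto$) supplies such evidence without supporting a conclusion
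of its own.
A superiority relation says which of two opposed rules prevails.

\begin{example} \label{access}
The following rules, with $r_3 > r_2$, describe access to documents.
\[
\begin{array}{lrcl}
r_1: & \mathit{reads}(X, \mathit{budget}) & \Rightarrow & \mathit{reads}(X, \mathit{forecast}) \\
r_2: & \mathit{reads}(\mathit{ann}, X) & \Rightarrow & \mathit{reads}(\mathit{bob}, X) \\
r_3: & \mathit{secret}(X) & \Rightarrow & \neg \mathit{reads}(\mathit{bob}, X)
\end{array}
\]
Each rule has one variable.
If we picture $\mathit{reads}$ as a table, then $r_1$ acts on a column and $r_2$
acts on a row.
A theory of this kind with $N$ symbols can describe a table with about $N^2$
entries.
We will see that finding one entry can be almost as expensive as filling in the
table.
\end{example}

\subsection{Formal Definition}

An {\em atom} is a predicate symbol applied to variables and constants.
There are no other function symbols.
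A {\em literal} is an atom or its negation, and $\non q$ is the complement of
the literal $q$.
A {\em rule} has a label, a finite set of literals as its body, one of the three
arrows, and a literal as its head.
A {\em theory} is a triple $D=(F,R,>)$, where $F$ is a finite set of
variable-free literals, $R$ is a finite set of rules with distinct labels, and
$>$ is an acyclic relation on the labels.
Its {\em size} is the number of occurrences of symbols in it.
It is a {\em $k$-variable theory} if no rule contains more than $k$ distinct
variables.

An {\em instance} of a rule is obtained by replacing its variables by constants
of $D$.
Instances inherit their labels, and hence the superiority relation.
The {\em grounding} of $D$ consists of the facts and all instances.
A theory with only facts and strict rules, and without negation, is a
{\em Datalog theory}.

\subsection{Proof Theory} \label{prooftheory}

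We use the proof theory of \cite{ABGM01,Maher01}, applied to the grounding.
A {\em conclusion} is $+\Delta q$, $-\Delta q$, $+\partial q$ or $-\partial q$,
for a variable-free literal $q$.
Here $\Delta$ refers to definite provability and $\partial$ to defeasible
provability, and the sign says whether $q$ has been proved or shown to be
unprovable.
Relative to a set of conclusions, an instance is {\em applicable} if the set
contains $+\partial a$ for all $a$ in its body, and {\em discarded} if it
contains $-\partial a$ for some $a$ in its body.
An instance {\em for} $q$ is one with head $q$, and it {\em supports} $q$ if it
is not a defeater.
The conclusions of $D$ form the least set that contains

\begin{itemize}
\item[$+\Delta q$]
if $q \in F$, or some strict instance for $q$ has $+\Delta a$ for all $a$ in its
body;
\item[$-\Delta q$]
if $q \notin F$, and each strict instance for $q$ has $-\Delta a$ for some $a$
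in its body;
\item[$+\partial q$]
if it contains $+\Delta q$; or if it contains $-\Delta \non q$, some instance
supporting $q$ is applicable, and each instance for $\non q$ is discarded or is
inferior to an applicable instance supporting $q$;
\item[$-\partial q$]
if it contains $-\Delta q$ and one of the following holds: it contains
$+\Delta\non q$; all instances supporting $q$ are discarded; some instance for
$\non q$ is applicable and all instances that support $q$ and are superior to it
are discarded.
\end{itemize}

The {\em inference problem} is to decide, given $D$ and a conclusion $c$,
whether $c$ is in this set, written $D \vdash c$.
For a Datalog theory, $D \vdash +\Delta q$ says that $q$ is in the least model.

\subsection{The Machine Model} \label{ram}

A {\em RAM} with word length $w$ has a finite program, a fixed number of
registers, and $2^w$ words of memory, initially zero except for the input.
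An instruction is a load, a store, a conditional jump, a halt with an answer, or
one of the usual arithmetic, comparison, shift and bitwise operations on
registers.
Each costs one step.
These operations have Boolean circuits of size $O(w^2)$ that can be constructed
in time polynomial in $w$.
A RAM can run a program written for shorter words with constant slowdown, by
masking the results and reserving half of its memory for that program.

An {\em algorithm} is a deterministic RAM program.
It receives an input of $N$ symbols, one per word, and uses word length
$\beta\lceil \log_2 N \rceil$ for an integer constant $\beta$ of its choice.
Its running time at $N$ is the maximum over inputs of size at most $N$.
Our lower bounds hold for all sufficiently large $N$.
Their constant factors depend on the algorithm, but their exponents do not.

\section{Cube Programs} \label{cube}

Fix a dimension $L \geq 1$.
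A {\em point} is a string $x \in \{0,1\}^L$, which we identify with the integer
$\sum_{i<L} x_i 2^i$.
We write $x^{(i)}$ for $x$ with bit $i$ complemented.

\begin{defn}
A {\em cube program} of dimension $L$ is a finite set of rules of the forms
\[
\begin{array}{lrcl}
\mbox{(test)} & [x_i = c] & \rightarrow & p(x) \\
\mbox{(flip)} & q(x^{(i)}) & \rightarrow & p(x) \\
\mbox{(join)} & q(x),\ q'(x) & \rightarrow & p(x)
\end{array}
\]
where $p,q,q'$ are predicate symbols, $0 \leq i < L$ and $c \in \{0,1\}$.
Each rule applies at every point $x$.
An atom $p(x)$ is {\em derivable} if it belongs to the least set of atoms closed
under the rules.
A {\em cube query} is a cube program together with one atom, and it is
{\em true} if that atom is derivable.
\end{defn}

We will show that $O(L^3)$ rules can simulate $\Omega(2^L/L)$ steps of a RAM.
There is room for only $O(L)$ points per step, so we cannot keep a copy of the
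memory for each step.
Nor can a derived atom be withdrawn, so any part of the program that has carried
one value cannot be used again for another.
We first simplify the way in which the machine uses its memory.

\subsection{Single-Access Machines}

The following is a sequential version of the machine in \cite{Heath23}.
At step $t$ it reads one cell and writes cell $t$.
The upper half of the cells are blank and are never written.

\begin{defn}
Let $T = 2^{L-1}$.
A {\em single-access machine} of dimension $L$ and width $b$ consists of an
initial state $\sigma_0 \in \{0,1\}^b$ and two Boolean circuits $\addr$ and
$\nxt$.
Put $u_x = 0^b$ for $T \leq x < 2^L$.
The run of the machine is defined, for $t = 0, \ldots, T-1$, by
\[
a_t = \addr(t,\sigma_t), \qquad
v_t = u_{a_t}, \qquad
(\sigma_{t+1}, u_t) = \nxt(t, \sigma_t, v_t),
\]
where $a_t$ is a point and $\sigma_{t+1}, u_t \in \{0,1\}^b$.
We require that the addresses $a_t$ are pairwise distinct, and that for each $t$
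either $a_t < t$ or $a_t \geq T$.
The machine {\em accepts} if the first bit of $\sigma_T$ is $1$.
\end{defn}

\begin{lemma} \label{sam}
Fix a RAM program $M$ and an integer $\gamma \geq 1$, and let $w = \gamma L$.
Given $L$ and initial values for the registers, we can construct a single-access
machine of dimension $L$ and width $O(L)$, with circuits of size $O(L^2)$, that
accepts iff $M$, started with word length $w$ and zero memory, accepts within
$\lfloor T/(w+1) \rfloor$ steps.
\end{lemma}

\begin{proof}
We may suppose that every instruction reads and rewrites one memory word, if
necessary by rewriting word $0$ unchanged, and that $M$ idles after halting.
We keep the memory in a binary trie of depth $w$.
Each node occupies one cell, which holds two pointers and a word.
A pointer is a cell number or nil, and $0^b$ represents two nil pointers and the
word $0$.
To follow a nil pointer at step $t$, the machine reads the blank cell $T+t$.
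The state holds an acceptance bit, the registers, the program counter, a depth
$j$, a current pointer, and a saved root pointer.
Initially $j=0$ and the current pointer is nil.

One instruction is simulated by $w+1$ steps, with $j = 0, \ldots, w$.
At step $t$ the machine reads the node given by the current pointer, and if
$j=0$ it saves $t$ as the new root.
If $j<w$, bit $j$ of the instruction's memory address selects one of the two
pointers of the node.
That pointer becomes current, and the machine writes to cell $t$ a copy of the
node in which it is replaced by $t+1$.
If $j=w$, the node holds the required memory word.
The machine executes the instruction, writes a leaf with the new value of that
word, and makes the saved root current.

After these steps the trie represents the new memory.
The nodes that were read belong to the old trie, so they were written earlier.
They are distinct, and none belongs to the new trie, so none is read again.
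The blank addresses $T+t$ are also distinct.
The state and the cells have $O(w+L)$ bits, and the circuits have size
$O((w+L)^2)$.
\end{proof}

\subsection{Signals and Channels}

It is convenient to describe cube programs in a slightly richer notation.
A {\em signal} is a name $S$ together with a width.
At each point it may have a bit string of that width as its value, or it may have
no value.
An {\em assignment} has the form
\[
S(x) := f(x, y_1, \ldots, y_r) \quad \mbox{if} \quad g(x, y_1, \ldots, y_r),
\]
where $r \geq 0$, $f$ and $g$ are Boolean circuits of fan-in at most two, and
each argument $y_j$ is the value of a specified signal, either at $x$ or at
$x^{(i)}$ for a specified $i$.
It applies at each point $x$ at which all the arguments exist and $g$ holds.
A {\em signal program} is a finite set of assignments.
Its {\em meaning} is the least set of triples (signal, point, value) closed under
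them.
The program is {\em single-valued} if no signal receives two values at one point.
Its size is the total number of gates, including inputs and outputs.

\begin{lemma} \label{signals}
A single-valued signal program of size $z$ can be translated to a cube program
with $O(z)$ rules, having predicates $S_{j,0}$ and $S_{j,1}$ for each bit $j$ of
each signal $S$, such that $S_{j,c}(x)$ is derivable iff $S$ has a value at $x$
whose bit $j$ is $c$.
\end{lemma}

\begin{proof}
Give each gate $h$ of each assignment two predicates, $h_0$ and $h_1$.
For a constant or a bit of $x$ they are defined by test rules.
For a bit of an argument they are copied from the predicates of the signal by
join or flip rules.
For any other gate there is one join rule for each row of its truth table.
Each argument also has a predicate $\mathit{present}$, which follows from either
predicate of its first bit.
A chain of joins derives $\mathit{enabled}(x)$ from all the $\mathit{present}$
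atoms and the atom saying that $g$ has output $1$.
Finally, if $h$ is output $j$ of $f$, we include
$\mathit{enabled}(x), h_c(x) \rightarrow S_{j,c}(x)$ for $c=0,1$.

By induction on the construction of the meaning, every bit of every value is
derivable.
For the converse, consider a derivation of $S_{j,c}(x)$ and assume that the claim
holds for the signal atoms derived earlier in it.
The last rule belongs to some assignment.
Since $\mathit{enabled}(x)$ was derived, each argument of that assignment has a
value, and the value is unique.
The input atoms used agree with these values, and so each gate atom used gives
the value of its gate on them.
Hence $g$ holds, and $c$ is bit $j$ of a value of $S$ at $x$.
\end{proof}

We move values across the cube by correcting one bit at a time.
A {\em channel} consists of signals $F_0, \ldots, F_L$, whose values are pairs
$(d,y)$ of a destination and a content, and signals $B_0, \ldots, B_L$ for
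replies.
For each $i < L$ it has four assignments:
\[
\begin{array}{lll}
F_{i+1}(x) := F_i(x) & \mbox{if } d_i = x_i, & \mbox{where } F_i(x) = (d,y), \\
F_{i+1}(x) := F_i(x^{(i)}) & \mbox{if } d_i = x_i, & \mbox{where } F_i(x^{(i)}) = (d,y), \\
B_i(x) := B_{i+1}(x) & \mbox{if } d_i = x_i, & \mbox{where } F_i(x) = (d,y), \\
B_i(x) := B_{i+1}(x^{(i)}) & \mbox{if } d_i \neq x_i, & \mbox{where } F_i(x) = (d,y).
\end{array}
\]
To {\em send} $y$ from $s$ to $d$ is to assign $F_0(s) := (d,y)$.
The {\em route} of this message is $\pi_0, \ldots, \pi_L$, where $\pi_i$ takes
its bits below $i$ from $d$ and its other bits from $s$.
Thus $\pi_0 = s$ and $\pi_L = d$.
From $F_i(\pi_i) = (d,y)$, the first two assignments produce
$F_{i+1}(\pi_{i+1}) = (d,y)$ and nothing else.
The last two copy $B_{i+1}(\pi_{i+1})$ to $B_i(\pi_i)$.
So $y$ arrives at $d$ in $F_L$, and a reply placed in $B_L(d)$ arrives at $s$ in
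$B_0$.

Two routes $\pi$ and $\pi'$ are {\em disjoint} if $\pi_i \neq \pi'_i$ for every
$i$.
An {\em $m$-block} is a set of $2^m$ points that agree on all bits from $m$
upwards.
Part (a) of the next lemma is the standard packing property of the butterfly
network \cite{Leighton92}.

\begin{lemma} \label{routes}
The routes from $s$ to $d$ and from $s'$ to $d'$ are disjoint if either
\begin{enumerate}
\item[(a)] $0 < d' - d \leq s' - s$, or
\item[(b)] for some $m$, the points $s,d$ lie in one $m$-block and $s',d'$ lie
in another.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), suppose $\pi_i = \pi'_i$.
Then $s$ and $s'$ lie in the same $i$-block, so $s'-s < 2^i$.
Also $d$ and $d'$ agree modulo $2^i$, so $d'-d \geq 2^i$.
This is a contradiction.
In case (b) each route stays inside its own block.
\end{proof}

\subsection{The Simulation}

Step $t$ of a single-access machine will take place at point $t$, and cell $a$
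will be stored at point $a$.
We need to carry the request of step $t$ from $t$ to $a_t$ before any later
address is known, and without using a route that a later request will need.

For $0 \leq m \leq L$, list in order of time the requests whose addresses lie in
a given $m$-block.
There are at most $2^m$ of them, because the addresses are distinct.
Assign them, in this order, to the first points of the block, and let
$\pos_m(t)$ be the point assigned to request $t$.
Then $\pos_m$ is injective, $\pos_m(t)$ depends only on $a_0, \ldots, a_t$, and
\[
\pos_L(t) = t, \qquad \pos_0(t) = a_t .
\]

\begin{example}
Let $L=3$ and let the addresses be $7,0,4,1$.
The requests start at $0,1,2,3$.
Their positions are $4,0,5,1$ for $m=2$, then $6,0,4,1$ for $m=1$, and finally
$7,0,4,1$.
\end{example}

To pass from $\pos_m(t)$ to $\pos_{m-1}(t)$, a request needs to know how many
earlier requests of its $m$-block went to the lower half of that block.
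It can learn this from the request at the preceding point.

\begin{lemma} \label{network}
From a single-access machine of dimension $L$ and width $b$, with circuits of
size $z$, we can construct a cube query of dimension $L$ with $O(L^2(L+b)+z)$
rules that is true iff the machine accepts.
\end{lemma}

\begin{proof}
We give a signal program with signals $\State$, $\Req_m$ and $\Ans_m$ for
$0 \leq m \leq L$, and $\Cnt_m$ for $1 \leq m \leq L$.

\begin{enumerate}
\item
Set $\State(0) := \sigma_0$.
Set $\Ans_0(x) := 0^b$ if $x \geq T$.
Set $\Cnt_m(x) := 0$ if $2^m$ divides $x$.

\item
If $x<T$ and $\State(x) = \sigma$, set $\Req_L(x) := \addr(x,\sigma)$.

\item
For $1 \leq m \leq L$, suppose $\Req_m(x) = a$ and $\Cnt_m(x) = n$.
Let $r = x \bmod 2^m$, and let $c$ be bit $m-1$ of $a$.
\begin{enumerate}
\item
If $r < 2^m - 1$, send $n+1-c$ from $x$ to $x+1$, using one channel for each $m$.
On arrival it becomes the value of $\Cnt_m$.
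\item
Send $a$ from $x$ to $(x-r)+n$ if $c=0$, and to $(x-r)+2^{m-1}+(r-n)$ if $c=1$,
using one channel for each pair $(m,c)$.
On arrival it becomes the value of $\Req_{m-1}$.
In these channels set $B_L(x') := \Ans_{m-1}(x')$ and $\Ans_m(x') := B_0(x')$,
for all points $x'$.
\end{enumerate}

\item
If $x<T$, $\State(x) = \sigma$ and $\Ans_L(x) = v$, let
$(\sigma',u) = \nxt(x,\sigma,v)$.
Set $\Ans_0(x) := u$, and send $\sigma'$ from $x$ to $x+1$ on one further
channel.
On arrival it becomes the value of $\State$.
\end{enumerate}

There are $3L+1$ channels, each of size $O(L(L+b))$.
The arithmetic in item 3 needs $O(L)$ gates for each $m$.
So the size of the program is $O(L^2(L+b)+z)$.

We claim that its meaning consists of the following {\em intended values},
together with the values that they induce along the routes in the channels.
\begin{itemize}
\item
$\State(t) = \sigma_t$ for $t \leq T$, and $\Ans_0(x) = u_x$ for every point $x$.
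\item
$\Req_m(\pos_m(t)) = a_t$ and $\Ans_m(\pos_m(t)) = v_t$ for all $t<T$ and all
$m$.
For $m=0$ this agrees with the previous item, since $v_t = u_{a_t}$.
\item
Suppose an $m$-block begins at $x$ and has at least $r$ requests, where
$0 \leq r < 2^m$.
Then $\Cnt_m(x+r)$ is the number of its first $r$ requests whose addresses lie in
its lower half.
\end{itemize}

{\em No other value is produced.}
It is enough to check that the intended values are closed under the assignments.
For items 1, 2, 3(a) and 4 this follows from the definitions.
In item 3(b) at $x = \pos_m(t)$, the block begins at $x-r$.
Of its earlier requests, $n$ go to its lower half and $r-n$ to its upper half.
Hence the destination is $\pos_{m-1}(t)$.

The routes in each channel are disjoint.
In the channels of items 3(a) and 4 every message goes from some $x$ to $x+1$,
and Lemma~\ref{routes}(a) applies.
Now take two requests $t<t'$ in the channel for $(m,c)$.
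If they belong to different $m$-blocks, Lemma~\ref{routes}(b) applies.
Otherwise $\pos_m(t') - \pos_m(t)$ counts the requests among $t, \ldots, t'-1$
that belong to their $m$-block.
The difference $\pos_{m-1}(t') - \pos_{m-1}(t)$ counts only those in half $c$ of
it, and these include $t$.
So Lemma~\ref{routes}(a) applies.
It follows that each signal of a channel has at most one value at each point, and
that the only reply returned to $\pos_m(t)$ is
$\Ans_{m-1}(\pos_{m-1}(t)) = v_t$.
This proves closure, and also that the program is single-valued.

{\em Every intended value is produced.}
We use induction on $t$.
Suppose that $\State(t)$ has been produced, and that all earlier requests have
been routed and answered, have passed on their counts, and have written their
cells.
Item 2 produces $\Req_L(t)$.
Once $\Req_m(\pos_m(t))$ has been produced, with $m \geq 1$, the value
$\Cnt_m(\pos_m(t))$ is available: either this point begins its block, or the
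preceding point holds an earlier request of the block.
Item 3 therefore passes on the count and produces $\Req_{m-1}(\pos_{m-1}(t))$.
In this way the request reaches $\pos_0(t) = a_t$.
The value $\Ans_0(a_t)$ is available, because $a_t<t$ or $a_t \geq T$.
It returns along the same routes to give $\Ans_L(t) = v_t$.
Item 4 then produces $\Ans_0(t)$ and $\State(t+1)$.

Now apply Lemma~\ref{signals}, and take as the query the atom saying that the
first bit of $\State$ at $T$ is $1$.
\end{proof}

Lemmas~\ref{sam} and~\ref{network} together give the simulation.
Their constructions are carried out by one procedure, which takes the text of the
RAM program as an input.

\begin{thm} \label{simulation}
Fix an integer $\gamma \geq 1$.
From a RAM program $M$, a dimension $L$, and initial register values, we can
construct a cube query of dimension $L$ that is true iff $M$, started with word
length $\gamma L$ and zero memory, accepts within
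$\lfloor 2^{L-1}/(\gamma L+1) \rfloor$ steps.
For each fixed $M$ the query has $O(L^3)$ rules and is constructed in time
polynomial in $L$.
\end{thm}

We now apply the diagonal argument of the time hierarchy theorem
\cite{HS65,CR73}.

\begin{thm} \label{diagonal}
For every RAM program $P$ and integer $\beta \geq 1$ there is a constant $C$ with
the following property.
For all sufficiently large $L$ there is a cube query of dimension $L$, with at
most $CL^3$ rules, that $P$ with word length $\beta L$ does not answer correctly
within $2^L/(CL)$ steps.
\end{thm}

\begin{proof}
Let $\gamma = \beta+1$, and fix an encoding of RAM programs as integers.
Let $M$ be the following program, with integers $e$ and $L$ in its first two
registers.
It constructs the query $Q(e,L)$ of Theorem~\ref{simulation} for the program with
code $e$, dimension $L$, and initial registers $(e,L,0,\ldots,0)$.
It then runs $P$ on $Q(e,L)$ with word length $\beta L$, and accepts iff $P$
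answers ``false''.

Let $e$ be the code of $M$, which fits in a word when $L$ is large, and let
$Q = Q(e,L)$.
This query has $O(L^3)$ rules.
Suppose $P$ halts on $Q$ within $2^L/(CL)$ steps.
Then $M$ halts on $(e,L)$ within $L^{O(1)} + O(2^L/(CL))$ steps, where the hidden
constants do not depend on $C$.
For a suitable $C$ and all large $L$ this is at most
$\lfloor 2^{L-1}/(\gamma L+1) \rfloor$.
Hence $Q$ is true iff $M$ accepts, that is, iff $P$ answers ``false''.
\end{proof}

\section{The Complexity of Inference} \label{complexity}

\subsection{The Upper Bound}

The upper bound follows the approach of \cite{Maher01}.
The only complication is that one superiority statement can stand for $N^{2k}$
pairs of instances.
We avoid listing them by grouping the instances of a rule that have the same
head.

\begin{lemma} \label{upper}
For fixed $k \geq 1$, the inference problem for $k$-variable theories of size $N$
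can be solved in time $O(N^{k+1})$.
\end{lemma}

\begin{proof}
Each rule has at most $N^k$ instances, so the instances have total size
$O(N^{k+1})$.
Generate them, and number the atoms that occur in them, in the facts and in the
query by radix sorting.
Introduce a proposition for each conclusion about these atoms and their
negations, and propositions saying that an instance is applicable or discarded.
For each rule $r$ and each head $q$ of an instance of $r$, introduce two more.
The proposition $\mathit{some}(r,q)$ says that some instance of $r$ for $q$ is
applicable, and $\mathit{none}(r,q)$ says that all of them are discarded.

Superiority depends only on labels.
Hence the parts of the conditions for $+\partial q$ and $-\partial q$ that
mention it are equivalent, respectively, to
\[
\bigwedge_{s} \Big( \mathit{none}(s,\non q) \vee \bigvee_{r>s} \mathit{some}(r,q) \Big)
\qquad \mbox{and} \qquad
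\bigvee_{s} \Big( \mathit{some}(s,\non q) \wedge \bigwedge_{r>s} \mathit{none}(r,q) \Big).
\]
Here $s$ ranges over the rules with an instance for $\non q$, and $r$ over those
with an instance supporting $q$.
A statement $r>s$ contributes to these formulas for at most $N^k$ literals $q$,
and the contributions can be collected by radix sorting.
All other parts of the conditions have total size linear in the grounding.

The conclusions are therefore given by the least solution of a system of monotone
Boolean equations of size $O(N^{k+1})$.
After naming the subformulas, this is the least model of a set of Horn clauses,
which can be found in linear time \cite{DG84}.
\end{proof}

\subsection{The Lower Bound}

Let $L = d\ell$.
We divide a point $x$ into $d$ consecutive {\em parts} $x^1, \ldots, x^d$, each
of $\ell$ bits.
A rule of a cube program inspects or changes at most one part.
It can therefore be described by a table with $2^\ell$ entries, although it
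applies at $2^{d\ell}$ points.
The next lemma turns any such description into a lower bound.

\begin{lemma} \label{transfer}
Let $d \geq 2$ and $j \geq 1$ be fixed integers.
Suppose that, for all $\ell$ and $m \geq d\ell$, cube queries of dimension
$d\ell$ with at most $m$ rules can be reduced, in time $2^\ell m^{O(1)}$, to
instances of a decision problem of size $O(2^\ell m^j)$.
Then every deterministic algorithm for that problem takes time
$\Omega(N^d/\log^{3jd+1} N)$.
\end{lemma}

\begin{proof}
Let $A$ be an algorithm for the problem, with word length
$\beta\lceil\log_2 N\rceil$.
Let $P$ apply the reduction to a cube query of dimension $L = d\ell$, and then run
$A$.
Take the query that Theorem~\ref{diagonal} provides for $P$ and word length
$(\beta+1)L$.
It has $O(\ell^3)$ rules, so the instance has size at most
$C' 2^\ell \ell^{3j}$ for a constant $C'$.
For large $\ell$ this is below $2^L$.
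The words of $P$ are then long enough to run $A$, and $P$ gives the correct
answer.
Hence $P$ takes $\Omega(2^{d\ell}/\ell)$ steps.
The reduction accounts for only $2^\ell \ell^{O(1)}$ of them, and $d \geq 2$, so
$A$ takes $\Omega(2^{d\ell}/\ell)$ steps on the instance.

Given a large $N$, choose the greatest $\ell$ with $C' 2^\ell \ell^{3j} \leq N$.
Then $\ell = O(\log N)$ and $2^\ell = \Omega(N/\log^{3j} N)$, and the bound
follows.
\end{proof}

We can now prove the main result.

\begin{thm} \label{main}
For each fixed $k \geq 1$, the inference problem for $k$-variable theories of
size $N$ can be solved in time $O(N^{k+1})$, and every deterministic word RAM
algorithm for it takes time
\[
\Omega\!\left( \frac{N^{k+1}}{\log^{3k+4} N} \right).
\]
The lower bound holds for Datalog theories with predicates of arity at most
$k+1$, and conclusions of the form $+\Delta q$.
\end{thm}

\begin{proof}
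The upper bound is Lemma~\ref{upper}.
For the lower bound let $d = k+1$, and take a cube query of dimension $d\ell$
with at most $m$ rules.
We construct a Datalog theory $D$.
Its constants are the strings $u \in \{0,1\}^\ell$, and it has a fact
$\mathit{dom}(u)$ for each.
Every predicate of the cube program becomes a predicate of arity $d$.
Write $\bar X[j/u]$ for the tuple $X_1, \ldots, X_d$ with $X_j$ replaced by $u$.
This tuple contains $k$ variables.
The rules are translated as follows.

\begin{itemize}
\item
A test rule with head $p$ that inspects a bit of part $j$ gives, for each
constant $u$ that passes the test, the rule
\[
\{ \mathit{dom}(X_h) \mid h \neq j \} \rightarrow p(\bar X[j/u]).
\]
\item
A flip rule from $q$ to $p$ that changes a bit of part $j$ gives, for each
constant $u$, the rule
\[
q(\bar X[j/u']) \rightarrow p(\bar X[j/u]),
\]
where $u'$ is $u$ with that bit complemented.
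\item
A join rule gives, for each constant $u$, the rule
\[
q(\bar X[1/u]),\ q'(\bar X[1/u]) \rightarrow p(\bar X[1/u]).
\]
\end{itemize}

Apart from the $\mathit{dom}$ atoms, which are all facts, the instances of these
rules are exactly the instances of the cube rules, with $p(x)$ written as
$p(x^1, \ldots, x^d)$.
Thus $p(x)$ is derivable iff $D \vdash +\Delta\, p(x^1, \ldots, x^d)$.
The theory has $k$ variables in each rule and size $O(2^\ell m)$.
Lemma~\ref{transfer} gives the bound, since $3d+1 = 3k+4$.
\end{proof}

The same proof works for $+\partial$ if every $\rightarrow$ is replaced by
$\Rightarrow$, since there are no rules for negative literals.
With $L = d\ell$, the grounding of the hard theory has size $O(2^L L^3)$, and the
algorithm takes $\Omega(2^L/L)$ steps on it.
So no deterministic algorithm improves on the size of the grounding, for all
theories, by more than a constant times the fourth power of its logarithm.

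We can also fix the constants and let the number of variables grow.

\begin{corollary} \label{boolean}
On Datalog theories with two constants, at most $k$ variables per rule, and size
$O(k^4)$, every deterministic RAM program for inference with word length $O(k)$
takes time $\Omega(2^k/k)$.
\end{corollary}

\begin{proof}
Use the translation above with $\ell = 1$ and $d = L = k+1$.
It takes time polynomial in $k$ and gives $O(k^3)$ rules of size $O(k)$.
Apply Theorem~\ref{diagonal}.
\end{proof}

\subsection{A Fixed Set of Rules}

In many applications the rules stay the same while the facts change.
For a fixed set of rules with $d+1$ variables, the grounding over $N$ facts has
size $O(N^{d+1})$.
In this setting our lower bound is smaller than the grounding by a factor of
about $N$, but it is tight for the rules that we construct.

\begin{thm} \label{fixed}
For each $d \geq 2$ there is a fixed set of Datalog rules, with at most $d+1$
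variables per rule, for which a query $+\Delta q$ over $N$ facts can be answered
in time $O(N^d)$, and for which every deterministic word RAM algorithm takes time
$\Omega(N^d/\log^{3d+1} N)$.
\end{thm}

\begin{proof}
Let $\bar Y = Y_1, \ldots, Y_d$.
The rules are the following, for $i = 1,2$ and $j = 1, \ldots, d$.
\[
\begin{array}{rcl}
\mathit{der}(\bar Y) & \rightarrow & P_{i,0}(\bar Y) \\
P_{i,j-1}(\bar Y),\ \mathit{prem}_{i,j}(Y_j, Z) & \rightarrow & P_{i,j}(\bar Y[j/Z]) \\
P_{1,d}(\bar Y),\ P_{2,d}(\bar Y) & \rightarrow & \mathit{body}(\bar Y) \\
\mathit{pass}_1(Y_1), \ldots, \mathit{pass}_d(Y_d) & \rightarrow & \mathit{body}(\bar Y) \\
\mathit{body}(\bar Y),\ \mathit{name}(Y_1,Z), \ldots, \mathit{name}(Y_d,Z) & \rightarrow & H_0(\bar Y) \\
H_{j-1}(\bar Y),\ \mathit{head}(Y_j,Z) & \rightarrow & H_j(\bar Y[j/Z]) \\
H_d(\bar Y) & \rightarrow & \mathit{der}(\bar Y)
\end{array}
\]
Each rule with $d+1$ variables has a binary body atom whose predicate occurs in
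no head.
Instantiating that atom from the facts leaves $O(N^d)$ instances, and the upper
bound follows from \cite{DG84}.

Given a cube query of dimension $d\ell$, take as constants its rules $\rho$ and
the pairs $(p,u)$ and $(\rho,u)$, where $p$ is one of its predicates and
$u \in \{0,1\}^\ell$.
For each rule $\rho$ with head predicate $p$, and each $u$, include the facts
$\mathit{name}((\rho,u),\rho)$ and $\mathit{head}((\rho,u),(p,u))$.
If $\rho$ is a test, include $\mathit{pass}_j((\rho,u))$ unless $\rho$ inspects
part $j$ and $u$ fails the test.
Otherwise let $q_1, q_2$ be the body predicates of $\rho$, which are equal for a
flip.
Include $\mathit{prem}_{i,j}((q_i,u'),(\rho,u))$, where $u'$ is $u$ with the
appropriate bit complemented if $\rho$ changes part $j$, and $u'=u$ otherwise.

The $\mathit{name}$ atoms ensure that $H_0$ holds only of tuples
$((\rho,x^1), \ldots, (\rho,x^d))$ with a single rule $\rho$.
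It holds of such a tuple exactly when $\rho$ is a test that $x$ passes, or $\rho$
is a flip or join and $\mathit{der}$ holds of the tuples representing its body
atoms at $x$.
By induction, $\mathit{der}((p,x^1), \ldots, (p,x^d))$ is in the least model iff
$p(x)$ is derivable.
For $m$ cube rules there are $O(2^\ell m)$ facts, and Lemma~\ref{transfer}
applies.
\end{proof}

\subsection{Other Problems on Products}

The parts of a point need not be arguments of one predicate.
They can be held by separate structures, and this gives lower bounds for three
problems that do not mention defeasible logic.

A {\em simulation} between two labelled transition systems is a relation such
that, whenever $u$ is related to $y$, each transition from $u$ to some $u'$ is
matched by a transition with the same label from $y$ to a state related to $u'$.
The state $y$ {\em simulates} $u$ if some simulation relates them.
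By {\em guarded monadic Datalog} we mean Datalog with unary and binary facts, and
with rules of the forms
\[
q(X),\ q'(X) \rightarrow p(X) \qquad \mbox{and} \qquad
e(X,Y),\ q(Y) \rightarrow p(X),
\]
where both rules and facts belong to the input.
A {\em top-down deterministic tree automaton} has an initial state and, for each
state and ranked symbol, at most one transition, which assigns states to the
children.
It accepts a finite tree if its run finds a transition at every node.

\begin{thm} \label{others}
Every deterministic word RAM algorithm takes time
\begin{enumerate}
\item[(a)]
$\Omega(N^2/\log^{13} N)$ to decide whether a state of one finite transition
system simulates a state of another, even with only two labels;
\item[(b)]
$\Omega(N^2/\log^{7} N)$ to decide whether an atom follows from a theory of
guarded monadic Datalog;
\item[(c)]
$\Omega(N^d/\log^{3d+1} N)$ to decide whether $d$ top-down deterministic tree
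automata accept a common tree, where $d \geq 2$ is fixed and the alphabet is part
of the input.
\end{enumerate}
In each case $N$ is the total size of the input.
\end{thm}

\begin{proof}
In each case we reduce a cube query with at most $m$ rules and apply
Lemma~\ref{transfer}.
In (a) and (b) we take $d=2$, and write a point as $x = (u,v)$.
For a cube rule $\rho$, let $\rho u$ and $\rho v$ be the parts after the change
made by $\rho$, if it makes one.

(a)
At first we use the cube rules as labels.
The states of the first system are the strings $u$.
There is a transition labelled $\rho$ from $u$ to $\rho u$, unless $\rho$ is a
test on the first part that $u$ fails.
The states of the second system are the pairs $(p,v)$, and a state $\top$ with a
loop for every label.
If $p$ is not the head predicate of $\rho$, or $\rho$ is a test on the second
part that $v$ fails, then $(p,v)$ has a transition labelled $\rho$ to $\top$.
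Otherwise it has one to $(q, \rho v)$ for each body predicate $q$ of $\rho$, and
so it has none if $\rho$ is a test.

The pairs $(u,y)$ such that $y$ does not simulate $u$ form the least set $W$ with
the following property: if $u$ has a transition labelled $\rho$ to $u'$, and
$(u',y') \in W$ for every $\rho$-successor $y'$ of $y$, then $(u,y) \in W$.
No pair $(u,\top)$ is in $W$.
For the other pairs, this property is closure under the rules of the cube
program.
Hence $(p,v)$ fails to simulate $u$ iff $p(u,v)$ is derivable.

To use two labels, encode the rules by binary words of a common length $\lambda$,
with $2^\lambda = O(m)$.
In both systems give each state a complete binary tree that reads the first
$\lambda-1$ letters, and let the last letter make the original transitions for
the word that has been read.
This does not change simulation between the original states.
The systems now have size $O(2^\ell m^2)$.

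(b)
Use a unary predicate $p_u$ for each cube predicate $p$ and string $u$.
The constants are the strings $v$.
For each $v$, and each bit $i$ of the second part, there are facts
$\mathit{dom}(v)$, $\mathit{bit}_{i,v_i}(v)$ and $e_i(v,v^{(i)})$.
For each $u$, a join gives the rule $q_u(X), q'_u(X) \rightarrow p_u(X)$.
A flip $\rho$ gives $q_{\rho u}(X) \rightarrow p_u(X)$ if it changes the first
part, and $e_i(X,Y), q_u(Y) \rightarrow p_u(X)$ if it changes bit $i$ of the
second.
A test on the first part gives $\mathit{dom}(X) \rightarrow p_u(X)$ if $u$ passes
it.
A test that bit $i$ of the second part is $c$ gives
$\mathit{bit}_{i,c}(X) \rightarrow p_u(X)$.
Then $p_u(v)$ follows iff $p(u,v)$ is derivable, and the size is $O(2^\ell m)$.

(c)
The symbols are the cube rules, with rank $0$ for a test, $1$ for a flip and $2$
for a join.
The states of automaton $j$ are the pairs $(p,u)$ with $u \in \{0,1\}^\ell$.
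It has a transition from $(p,u)$ on $\rho$ when $p$ is the head predicate of
$\rho$, unless $\rho$ is a test on part $j$ that $u$ fails.
The children receive the body predicates of $\rho$, paired with $u$, except that
the appropriate bit of $u$ is complemented if $\rho$ changes part $j$.
If the query is $p(x)$, automaton $j$ starts in $(p,x^j)$.
A tree is accepted by all $d$ automata iff it is a derivation tree of $p(x)$.
Each automaton has $O(2^\ell m)$ transitions.
\end{proof}

All three exponents are optimal.
Simulation can be decided in time $O(N^2)$ \cite{HHK95}.
In (b) it is enough to instantiate each rule once for each constant or binary
fact, and in (c) the product automaton has at most $N^d$ transitions.
In both cases we are left with Horn clauses.
The rules in (b) are axioms of the description logic $\mathcal{EL}$
\cite{BBL05}, so that lower bound also applies to instance checking in
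$\mathcal{EL}$.

\section{Discussion} \label{disc}

Three features of the rule language are used in the lower bound.

\begin{itemize}
\item recursion \\
The cube programs have cyclic dependencies.
The cell written at one step is read, through the network, by whichever later
step asks for it, and the order in which atoms are derived depends on the data.
This is the property of cyclic circuits exploited in \cite{HKO23,Heath23}.

\item a table larger than the input \\
A one-variable theory of size $N$ can derive about $N^2$ atoms, which is enough
to record a computation of nearly that length.
The method gives nothing for a problem whose fixed point has only linear size.
In particular, it does not decide whether propositional well-founded defeasible
logic needs the quadratic time suggested in \cite{Maher01}.

\item rules that act on one coordinate \\
A test or a flip refers to a single bit, and a join to none.
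This lets us cut a point into parts of any size without increasing the
dimension, and so the exponent is preserved exactly.
\end{itemize}

Negation, defeaters and priorities play no part in the hard theories.
Lemma~\ref{upper} shows that they do not raise the exponent either.
The lower bound therefore holds for every variant of defeasible logic that
retains the usual rule for $+\Delta$, whatever its treatment of ambiguity, team
defeat or loops.

The proof has the usual limits of diagonalization.
It applies to a single deterministic program, and we claim nothing about
randomized algorithms or families of circuits.
It concerns the worst case, and the hard theories are built from the algorithm
that they defeat.
Goal-directed evaluation and selective grounding may still give large savings on
the theories met in practice.

\section{Conclusion} \label{conc}

For function-free defeasible theories with $k$ variables per rule, the
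deterministic time needed for inference on a word RAM is $N^{k+1}$, up to a power
of $\log N$.
Maher's linear bound is thus the first of a sequence of tight bounds, and each
further variable costs another factor of $N$.
The same argument shows that the quadratic algorithms for simulation, guarded
monadic Datalog, and the intersection of two top-down deterministic tree automata
are optimal, up to logarithmic factors, among deterministic word RAM algorithms.

Two questions remain.
One is whether the bounds extend to randomized algorithms.
The other is whether, for a fixed set of rules over unary and binary facts, the
factor of $N$ between Theorem~\ref{fixed} and the size of the grounding can be
removed.

\end{document}
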